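\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Thermodynamic limit of the sign problem and of the Lee-Yang zeroes in generic lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The cost of the sign problem is usually expressed through a free energy at complex field whose existence has been established only in special cases.
We consider all translation-invariant, finite-range models with finitely many spin values, on cubes in dimension $d\ge2$.
We prove that this free energy exists, and that the Lee-Yang zeroes have a limiting distribution, for almost every choice of a weak real field on the boundary.
With periodic boundaries and no boundary field, the same holds for almost every translation-invariant perturbation in a class of superexponentially decaying couplings.
For independent sampling of these systems we prove the three-phase picture of D\"uring and Kurchan, and find the best importance function of the order parameter.
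Genericity cannot be dropped: there are two-dimensional models whose periodic free energy fails to converge on an open set of fields.
There are others whose critical sampling exponent is an uncomputable number.
\end{abstract}

\maketitle

When the action $W=W_R+iW_I$ in a partition function $Z=\sum_s e^{-W(s)}$ is complex, a simulation samples $e^{-W_R}$ and has to resolve the average phase. The standard account of the cost (see e.g. \cite{AS}) starts from
\begin{equation}
|\langle e^{-iW_I}\rangle_R| = e^{-N\Delta f+o(N)},
\label{sign}
\end{equation}
where $N$ is the volume. D\"uring and Kurchan \cite{DK} observed that $e^{\gamma N}$ samples form a Random Energy Model with complex parameters. They predicted three phases, of which only the liquid one gives correct answers, and located its boundary at $\gamma_c=2\Delta f$. They also proposed to measure $\gamma_c$ on small systems before simulating large ones.

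All of this presupposes that $\Delta f$ exists. For positive weights, the thermodynamic limit is obtained by comparing a system with its decoupled pieces \cite{Ruelle}. Cancellations destroy this comparison: a change of surface terms may change $\ln|Z|$ by an amount of order $N$. The same obstacle stands in the way of a limiting density of partition function zeroes, on which the theory of Yang and Lee rests.

The limit is known in zero-free regions connected to the real axis and for ferromagnets obeying the circle theorem \cite{YL}, for chains and strips \cite{BKW}, in the Pirogov-Sinai regime \cite{BBCKK}, and in solvable models. Elsewhere it has been studied numerically, together with its dependence on the boundary \cite{Assis}. We know of no general existence theorem. Here we prove that the limit exists generically, in two different senses (Theorems 1 and 2), and deduce the phase diagram of sampling (Theorem 3). We then show that the limit can fail without genericity, and that it need not be computable (Theorem 4).

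\medskip
{\bf Complex fields:}
Spins take $q$ values and live on $\Lambda_L=\{0,\dots,L-1\}^d$, with $d\ge2$ and $N=L^d$. Let $\phi$ be a real function, and $\psi$ an integer-valued function, of the spins in the box $[-r,r]^d$, $r\geq1$. Denote their translates by $\phi_x,\psi_x$. The action in the field $h=h_R+ih_I$ is
\begin{equation}
W(s)=\sum_x\phi_x(s)-hM(s),\qquad M(s)=\sum_x\psi_x(s).
\label{action}
\end{equation}
Thus $M$ may be a magnetization, a particle number or a lattice topological charge.

With free boundary conditions we keep the terms whose box lies in $\Lambda_L$. Periodic or fixed boundary conditions add $O(L^{d-1})$ terms. These involve only the shell $\partial\Lambda_L$ of sites at sup-distance at most $2r$ from the complement of $\Lambda_L$. The letter $C$ denotes constants that depend on the model and are bounded for $h$ in compact sets.

For a configuration $\beta$ of the shell, let $Z_L(h|\beta)$ be the sum of $e^{-W}$, with free boundary conditions, over the configurations that agree with $\beta$. Our candidate for the pressure (minus the free energy density) comes from the boundary that produces the largest sum:
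\begin{equation}
Z_L^*(h)=\max_\beta|Z_L(h|\beta)|,\qquad p_L(h)=N^{-1}\ln Z_L^*(h).
\end{equation}
The maximizing $\beta$ depends on $h$, so $Z_L^*$ is not the partition function of any one system. The system we study is
\begin{equation}
Z_L(h)=\sum_s\exp\Big[-W(s)+\sum_{x\in\partial\Lambda_L}b_x(s_x)\Big],
\label{Zb}
\end{equation}
with free, periodic or fixed boundary conditions. The $q|\partial\Lambda_L|$ real numbers $b_x(\cdot)$ are independent and uniform on $[-\delta_L,\delta_L]$, where
\begin{equation}
0<\delta_L\le1,\qquad \ln(1/\delta_L)=o(L).
\label{delta}
\end{equation}
The fields for different $L$ may be coupled in any way. They may be as weak as $e^{-\sqrt L}$, and they leave the bulk untouched.

\medskip
{\bf Theorem 1.} {\em For every model (\ref{action}) and every $h\in\mathbb C$, the limit $p(h)=\lim_L p_L(h)\in[-\infty,\infty)$ exists. It is subharmonic, and finite on the real axis. For the system (\ref{Zb}):

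(a) For each $h$, almost surely $N^{-1}\ln|Z_L(h)|\to p(h)$.

(b) Almost surely, this convergence also holds in $L^1_{\rm loc}(\mathbb C)$. Moreover $\langle M\rangle/N\to2\,\partial p/\partial h$ in $L^1_{\rm loc}(\mathbb C)$, and the counting measure of the zeroes of $Z_L$, divided by $N$, converges vaguely to $\mu=\nabla^2p/2\pi$.

(c) For each $h$ and $L$, with probability at least $1-e^{-L^{d-1}}$,}
\begin{equation}
p(h)\le N^{-1}\ln|Z_L(h)|+C\ln(2/\delta_L)/L .
\label{oneside}
\end{equation}

The boundary field plays the part of the small noise that regularizes the spectrum of a non-normal matrix \cite{Sniady}. The proof combines the half of the classical argument that survives cancellations with a fractional-moment bound, a device familiar from localization theory \cite{AM}.

\medskip
{\bf Boundaries:}
Place $\lfloor L/\ell\rfloor^d$ disjoint cubes of side $\ell$ in $\Lambda_L$. Let $\Gamma$ consist of their shells and of the sites left over. Then $\Gamma\supset\partial\Lambda_L$ and $|\Gamma|\le CN(1/\ell+\ell/L)$.

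A term of $W$ whose box is not inside a small cube depends only on spins in $\Gamma$, and there are at most $|\Gamma|$ such terms. Once the spins in $\Gamma$ are fixed, the sum over the others factorizes over the small cubes. The triangle inequality in the spins of $\Gamma$ gives
\begin{equation}
Z_L^*\le e^{C|\Gamma|}\,(Z_\ell^*)^{\lfloor L/\ell\rfloor^d}.
\label{glue}
\end{equation}
Hence $\limsup_Lp_L\le p_\ell+C/\ell$ for every $\ell$. So the limit exists, and
\begin{equation}
p=\inf_\ell\,(p_\ell+C/\ell).
\label{inf}
\end{equation}
Each $p_\ell$ is a maximum of finitely many subharmonic functions, and $p_\ell\le C$. By (\ref{inf}), $p$ is upper semicontinuous, and by Fatou's lemma it inherits the sub-mean-value inequality. For real $h$ all weights are positive, so $p\ge-C$. Thus $p$ is subharmonic, and in particular finite almost everywhere.

Next we show that the random field picks up the best boundary. Number the sites of the shell $1,\dots,n$ and put $y_j(\cdot)=e^{b_j(\cdot)}$. Then
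\begin{equation}
Z_L=\sum_\beta c_\beta\prod_{j=1}^n y_j(\beta_j),\qquad |c_\beta|=e^{O(L^{d-1})}|Z_L(h|\beta)|.
\label{multi}
\end{equation}
In particular $|Z_L|\le e^{CL^{d-1}}Z_L^*$.

Each variable $y$ has density at most $e/(2\delta_L)$. Therefore, for complex $A\neq0$ and $B$,
$$
\mathbb E\,|Ay+B|^{-1/2}\le|A|^{-1/2}\,\mathbb E\,|y+{\rm Re}(B/A)|^{-1/2}\le4\,(\delta_L|A|)^{-1/2}.
$$
Suppose $Z_L^*\ne0$, and let $\beta^*$ maximize $|c_\beta|$. The sum (\ref{multi}) is affine in $y_1(\beta_1^*)$. Its slope is a sum of the same form in the sites $2,\dots,n$, with $\beta_1$ fixed at $\beta^*_1$. By induction,
$$
\mathbb E\,|Z_L|^{-1/2}\le(16/\delta_L)^{n/2}\,|c_{\beta^*}|^{-1/2}.
$$
Markov's inequality now shows that, with probability at least $1-e^{-L^{d-1}}$,
\begin{equation}
p_L-C\ln(2/\delta_L)/L\;\le\; N^{-1}\ln|Z_L|\;\le\; p_L+C/L .
\label{sandwich}
\end{equation}
This is also true when $Z_L^*=0$. Part (a) follows from (\ref{delta}) and the Borel-Cantelli lemma, and part (c) from (\ref{inf}).

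\medskip
{\bf The Lee-Yang zeroes:}
We use the following compactness theorem \cite{Hormander}. A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$. Along such a subsequence the gradients converge in $L^1_{\rm loc}$, and the pointwise upper limit is at most $u$.

The functions $u_L=N^{-1}\ln|Z_L|$ are at most $C$, and at least $-C$ on the real axis. So they form a relatively compact family in $L^1_{\rm loc}$. By (a) and Fubini's theorem, almost surely $u_L\to p$ almost everywhere, and then $p$ is the only limit point. Finally, $2\,\partial u_L/\partial h=\langle M\rangle/N$, and $\nabla^2u_L/2\pi$ is the normalized counting measure of the zeroes. This proves (b), and completes the proof of Theorem 1. $\square$

The reality of $\phi$ served only to make $p$ finite somewhere. Thus (a) holds for every complex action of finite range, and the same argument gives a limiting distribution for the zeroes in the inverse temperature.

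Without the boundary field, the upper bound in (\ref{sandwich}) still holds. Every limit point $u$ then satisfies $u\le p$, with equality on the real axis. By the maximum principle, $u=p$ on each component of the complement of ${\rm supp}\,\mu$ that meets the real axis. The boundary field is needed only outside those components.

\medskip
{\bf The periodic case:}
We now remove the boundary field and keep exact translation invariance. Genericity is placed in the choice of the model.

Choose one representative $X$ of each translation class of finite connected subsets of $\mathbb Z^d$. For a pattern $\beta$ of spins on $X$, let $n_{X,\beta}(s)\in\{0,\dots,N\}$ be the number of translates, modulo $L\mathbb Z^d$, at which it occurs in the periodic configuration $s$. We replace $W$ by
\begin{equation}
W-\sum_{X,\beta}J_{X,\beta}\,n_{X,\beta}(s),\qquad J_{X,\beta}=\zeta\,\epsilon_{|X|}\,\xi_{X,\beta},
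\label{pert}
\end{equation}
where
$$
\epsilon_n=e^{-nK(n)},\qquad K(n)=\ln\ln(n+2),
$$
and the $\xi_{X,\beta}$ are independent and uniform on $[-1,1]$. They are drawn once and for all. Each draw is a single translation-invariant interaction, used for all $L$, and it is arbitrarily close to (\ref{action}) when $\zeta$ is small. Let $Z_L^\zeta(h)$ be its partition function on the torus.

\medskip
{\bf Theorem 2.} {\em Take any model (\ref{action}).

(a) Fix $0<\zeta\le1$. For each $h$, the limit $p^\zeta(h)=\lim_LN^{-1}\ln|Z_L^\zeta(h)|\in[-\infty,\infty)$ exists for almost every $\xi$. For almost every $\xi$, the conclusions of Theorem 1(b) hold for $Z^\zeta_L$, with $p^\zeta$ in place of $p$.

(b) If $p(h)>-\infty$, then for almost every $\xi$,}
$$
\frac1\delta\int_0^\delta|p^\zeta(h)-p(h)|\,d\zeta\to0\qquad(\delta\to0).
$$

Part (b) says that the two kinds of genericity select the same free energy.

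In the proof we use the standard fact that at most $(2de)^n$ connected sets of $n$ sites contain the origin. Put $D=2deq$. Note that $\sum_nB^n\epsilon_n<\infty$ for every $B>0$. For $S\subset\Lambda_L$, write $Z_L^\zeta(S,\beta)$ for the partition sum restricted to $s|_S=\beta$. All these sums are bounded in modulus by $e^{C_0N}$, for some constant $C_0$.

{\em Step 1: complex probabilities are not too large.}
Let $S\subset\Lambda_L$ be connected and contain the origin, and let $J$ be the coupling of the pattern $(S,\beta)$. Its $N$ translates give equal contributions, so they cannot cancel:
\begin{equation}
\partial Z_L^\zeta/\partial J=N\,Z^\zeta_L(S,\beta).
\end{equation}
Fix the other couplings. Then $Z_L^\zeta$ is a polynomial of degree at most $N$ in $y=e^J$. If it is constant, $Z_L^\zeta(S,\beta)=0$. Otherwise, denoting its roots by $y_j$,
$$
\left|\frac{Z_L^\zeta(S,\beta)}{Z_L^\zeta}\right|=\frac1N\Big|\sum_j\frac y{y-y_j}\Big|\le\frac e{\min_j|y-y_j|}.
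$$
The density of $y$ is at most $e/(2\zeta\epsilon_{|S|})$. So the ratio exceeds $T$ with probability at most $e^2N/(T\zeta\epsilon_{|S|})$.

Take $T=N^3(2D)^{|S|}/\epsilon_{|S|}$ and sum over $(S,\beta)$. The total probability is at most $e^2/(\zeta N^2)$. Hence almost surely, for all large $L$ and all such $(S,\beta)$,
\begin{equation}
|Z_L^\zeta(S,\beta)|\le N^3e^{\kappa|S|}\,|Z_L^\zeta|,\qquad\kappa=K(N)+\ln(2D).
\label{apriori}
\end{equation}
Fix $0<t<1$. A geometric mean with the trivial bound gives
\begin{equation}
|Z_L^\zeta(S,\beta)|\le A\,e^{(1-t)\kappa|S|},\qquad A=\big(N^3|Z_L^\zeta|\big)^{1-t}e^{tC_0N}.
\label{interp}
\end{equation}
The factor $1-t$ in the exponent is what will make the expansion below converge.

{\em Step 2: building a large torus out of small ones.}
Fix a large $L$ for which (\ref{interp}) holds, and let $w=\lceil\sqrt L\,\rceil\ge2r$. In a torus of side $L'$ and volume $N'$, place $k=\lfloor L'/L\rfloor^d$ disjoint cubes $B$ of side $L$. Let $\Gamma$ consist of the outer $w$ layers of every cube and of the sites left over.

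Regard each cube as a torus in its own right, and write the periodic actions (\ref{pert}) as
$$
W_{L'}(s)=\sum_BW_L(s|_B)+\sum_\alpha U_\alpha(s).
$$
Every term of an action is attached to a connected set, which is a box or a translate of some $X$. Terms whose set lies inside one cube cancel. The $U_\alpha$ are the remaining terms of the large torus and, with the opposite sign, the terms that cross a face of a small torus.

Let $Y_\alpha$ be the set of sites entering $U_\alpha$, after the periodic identifications. Each site of $Y_\alpha\cap B$ is joined, within $Y_\alpha\cap B$, to the outermost layer of $B$. Indeed, before the identifications the set is connected and leaves the copy of the cube containing that site.

Call $\alpha$ long if it comes from a set $X$ of size $n_\alpha>w$, and short otherwise. Short terms involve only spins in $\Gamma$, and their sum is at most $C|\Gamma|$ in modulus. For long terms we write $e^{-U_\alpha}=1+(e^{-U_\alpha}-1)$, where $|e^{-U_\alpha}-1|\le2\epsilon_{n_\alpha}$, and expand the product.

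For each finite family of long terms in this expansion, let $S$ be the union of $\Gamma$ and of their sets $Y_\alpha$. Then $|S|\le|\Gamma|+\sum n_\alpha$. Since $d\ge2$, each $S\cap B$ is connected, and it contains the corners of $B$. When the spins in $S$ are fixed, the sum over the others is a product of $k$ factors $Z_L^\zeta(S\cap B,\cdot)$, to which (\ref{interp}) applies. Summing over the $q^{|S|}$ choices and over the families,
\begin{equation}
|Z^\zeta_{L'}|\le A^k\,e^{(C+\kappa)|\Gamma|}\prod_{\alpha\ {\rm long}}\Big[1+2\epsilon_{n_\alpha}\big(qe^{(1-t)\kappa}\big)^{n_\alpha}\Big].
\end{equation}

There are at most $2N'(2de)^n$ long terms of size $n$, and $\limsup_{L'}|\Gamma|/N'\le2dw/L$. With $u_L=N^{-1}\ln|Z_L^\zeta|$ we obtain
$$
\limsup_{L'}u_{L'}\le(1-t)u_L+tC_0+\frac{3\ln N}N+\frac{2dw(C+\kappa)}L+4\sum_{n>w}\big(De^{(1-t)\kappa-K(w)}\big)^n .
$$
Now let $L\to\infty$. Since $K(w)\to\infty$ and $\kappa/K(w)\to1$, we have $(1-t)\kappa-K(w)\to-\infty$. The last three terms therefore vanish, and
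$$
\limsup_L u_L\le(1-t)\liminf_L u_L+tC_0 .
$$
Letting $t\to0$ proves that the limit exists. The argument given for the Lee-Yang zeroes applies unchanged, and (a) follows.

{\em Step 3: small perturbations.}
For complex $|\zeta|\le1$ define
$$
v_L(\zeta)=N^{-1}\ln\max_\beta|Z_L^\zeta(\partial\Lambda_L,\beta)|.
$$
This is subharmonic in $\zeta$, and $v_L(0)\to p(h)$. By (\ref{apriori}) and Fubini's theorem, almost surely $v_L(\zeta)\to p^\zeta(h)$ for almost every $\zeta\in(0,1]$.

Given $\eta>0$, choose $\ell$ with $p_\ell+C/\ell\le p+\eta$. By (\ref{inf}), $Z^*_\ell\ne0$. Expand all the perturbing terms as in Step 2, and repeat the derivation of (\ref{glue}) for each family. In any small cube met by the family, fix all the spins. Such a cube contributes at most $e^{C\ell^d}\le C_\ell Z^*_\ell$, with $C_\ell\ge1$, and a term of size $n$ meets at most $n$ cubes. Hence, uniformly in $\zeta$,
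$$
v_L(\zeta)\le p+\eta+o(1)+2|\zeta|\sum_n(2deC_\ell)^n\epsilon_n .
$$
So for some $\delta_0>0$ and all large $L$, the function $G_L=p+2\eta-v_L$ is non-negative and superharmonic in $|\zeta|<\delta_0$, and $G_L(0)\le3\eta$.

A non-negative superharmonic function $G$ in $|\zeta|<2\delta$ satisfies $\delta^{-1}\int_0^\delta G\le c\,G(0)$, with $c$ universal. By the Riesz decomposition it suffices to check this for positive harmonic functions and for Green functions. Harnack's inequality covers the former, and the latter when the pole has modulus above $3\delta/2$. For other poles the average is bounded above, and $G(0)$ is bounded below, by positive constants.

Fatou's lemma now gives $\delta^{-1}\int_0^\delta|p^\zeta-p|\,d\zeta\le(3c+2)\eta$ for $\delta<\delta_0/2$. This proves (b). $\square$

\medskip
{\bf Sampling:}
We can now derive the phases of \cite{DK} without assuming an analytic free energy or a dominant saddle. They go back to the complex Random Energy Model \cite{Derrida}, treated rigorously for Gaussian energies in \cite{KK}. For positive weights, the required sample size was found in \cite{CD}.

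Fix a realization of the system of Theorem 1 or of Theorem 2, and write $Z$ and $p$ for its partition function and pressure. Fix $h$, with $h_I\notin2\pi\mathbb Z$, at which $N^{-1}\ln|Z|\to p(h)$. Assume that $M$ moves in unit steps: in some configuration, a change of finitely many spins changes $M$ by $1$.

Write $Z=\sum_MZ_Me^{hM}$. We use the classical large deviation principle for these non-negative weights \cite{Lanford}. There is a convex function $f$, continuous on a compact interval and $+\infty$ outside it, with the following property. The quantity $N^{-1}\ln\sum_{M/N\in E}Z_M$ has upper limit at most $-\inf_Ef$ for closed $E$, and lower limit at least $-\inf_Ef$ for open $E$. In particular,
$$
p(h_R)=\max_m g(m),\qquad g(m)=h_Rm-f(m).
$$

Let $a(m)$ be a continuous importance function. Draw $R=\lceil e^{\gamma N}\rceil$ independent configurations, $\gamma>0$, from the weight at $h=0$ multiplied by $e^{Na(M/N)}$. If $Z_a$ is the total mass of this weight, the estimate of $Z$ is
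\begin{equation}
{\cal Z}=\sum_{j=1}^RY(s_j),\qquad Y=\frac{Z_a}R\,e^{hM-Na(M/N)}.
\end{equation}
The constant $Z_a$ drops out of expectation values.

The rate function of a sample is $I=f-a+\max(a-f)$. We define the sampled window and the noise level by
\begin{equation}
{\cal M}=\{m:I(m)\le\gamma\},\qquad \nu=\max_{m\in{\cal M}}\Big[g(m)+\frac{I(m)-\gamma}2\Big].
\label{nu}
\end{equation}
We exclude the at most countably many $\gamma$ that are values of $I$ at local minima. Then ${\cal M}$ is the closure of $\{I<\gamma\}$. We say that the peak is covered if ${\cal M}$ contains a maximizer of $g$.

\medskip
{\bf Theorem 3.} {\em Under these assumptions, the following limits hold in probability. If the peak is covered,
$$
N^{-1}\ln|{\cal Z}-Z|\to\nu,\qquad N^{-1}\ln|{\cal Z}|\to\max\{p(h),\nu\}.
$$
If it is not, $N^{-1}\ln|{\cal Z}|\to\nu$. The relative error is exponentially small, with probability tending to one, if and only if the peak is covered and $p(h)>\nu$. For every $a$ this requires
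\begin{equation}
\gamma>\gamma_c(h)=2\,[\,p(h_R)-p(h)\,],
\label{gc}
\end{equation}
and for $a(m)=h_Rm$ condition (\ref{gc}) is also sufficient.}

\medskip
The phases are therefore:\\
$\bullet\;\;$ Phase I (liquid): the peak is covered and $p(h)>\nu$.\\
$\bullet\;\;$ Phase II (frozen): outside Phase I, with the maximum in (\ref{nu}) at an edge of the window, $I=\gamma$.\\
$\bullet\;\;$ Phase III (chaotic): outside Phase I, with the maximum at a point where $I<\gamma$.

\medskip
{\em Upper bounds.} Let ${\cal M}_\eta$ be the closed $\eta$-neighbourhood of ${\cal M}$. With probability tending to one, all samples have $M/N\in{\cal M}_\eta$, so we may discard the others. A sample with $M/N=m$ has $N^{-1}\ln|Y|=g(m)+I(m)-\gamma+o(1)$; here $f$ cancels, and the expression is continuous on $\mathbb R$. The variance of the truncated sum thus has exponent at most $\max_{{\cal M}_\eta}(2g+I-\gamma)$, which tends to $2\nu$ as $\eta\to0$. Its mean is $\sum_{M/N\in{\cal M}_\eta}Z_Me^{hM}$.

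To control the mean, note that $g$ is concave, and that $g(m')\le\nu$ whenever $I(m')=\gamma$. Suppose the peak is covered. Between any $m\notin{\cal M}$ in the domain of $f$ and a maximizer in ${\cal M}$ there is such a point $m'$, so $g(m)\le g(m')\le\nu$. The mean then differs from $Z$ by at most $e^{N\nu+o(N)}$.

If the peak is not covered, the same argument gives $g\le\nu$ on ${\cal M}$. The exponent of the mean itself is then at most $\nu$ in the limit $\eta\to0$. Chebyshev's inequality gives all the upper bounds.

{\em Lower bounds.} We claim that for any constants $c_N$ and any $\eta>0$,
\begin{equation}
\mathbb P\big(|{\cal Z}-c_N|\le e^{N(\nu-3\eta)}\big)\to0 .
\label{anti}
\end{equation}
Choose $m_0$ with $I(m_0)<\gamma$ at which the bracket in (\ref{nu}) exceeds $\nu-\eta$. The event that $M/N$ lies in a given small open interval around $m_0$ has probability at least $e^{-NI(m_0)-o(N)}$.

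By the unit-step assumption, there are two patterns on a fixed box whose values of $M$ differ by $1$, whatever the spins outside. Writing them into a configuration $s$ of this event produces two configurations $s'$ and $s''$. These maps are boundedly many-to-one, and change probabilities by factors $e^{o(N)}$. The ratio $Y(s'')/Y(s')$ has argument $h_I$. So, for a small enough interval and large $N$,
$$
|Y(s')-Y(s'')|\ge4\rho,\qquad \rho=e^{N[g(m_0)+I(m_0)-\gamma-\eta]}.
$$
On at least half of the event, by probability, the real parts differ by more than $2\rho$, or else the same is true of the imaginary parts. Call that part $V$.

Let $Q(V,\rho)$ be the largest probability that $V$ lies in an interval of length $\rho$. Any such interval misses $V(s')$ or $V(s'')$, so $1-Q(V,\rho)\ge e^{-NI(m_0)-o(N)}$. The Kolmogorov-Rogozin inequality \cite{Rogozin} states that, for independent copies and $\rho'\ge\rho$,
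$$
Q\Big(\sum_{j=1}^RV_j,\rho'\Big)\le\frac{C\rho'}{\rho\sqrt{R\,[1-Q(V,\rho)]}}.
$$
With $\rho'=\max\{\rho,2e^{N(\nu-3\eta)}\}$ the right side tends to zero, which proves (\ref{anti}).

Taking $c_N=0$ and $c_N=Z$, and using the upper bounds, we get the three limits. When the peak is covered, they give the criterion for a small relative error. When it is not, an exponentially small relative error would force $|{\cal Z}-Z|$ to have exponent below $\nu$, contrary to (\ref{anti}).

Finally, if the peak is covered then $\nu\ge p(h_R)-\gamma/2$, because $I\ge0$. This gives (\ref{gc}). For $a=h_Rm$ we have $I=p(h_R)-g$, so the peak is covered and $\nu=p(h_R)-\gamma/2$. $\square$

\medskip
Sampling the modulus of the weight is known to minimize the variance \cite{FKT}. Theorem 3 shows that no continuous importance function of $M/N$ reaches Phase I sooner, even when the variance is dominated by samples that never occur.

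\medskip
{\bf An example: tilings in a complex field:}
Let $d=2$, and let ${\cal T}$ be a set of Wang tiles with $k$ colours. These are unit squares with coloured edges, to be placed so that adjacent colours match. Let $n_\ell$ be the number of tilings of an $\ell\times\ell$ square, and $t_L$ the number of tilings of the $L\times L$ torus. The entropy $\tau=\lim\ell^{-2}\ln n_\ell$ is non-negative if ${\cal T}$ tiles the plane, and $-\infty$ otherwise.

We use three known facts. It is undecidable whether ${\cal T}$ tiles the plane \cite{Berger}. It is undecidable whether it tiles some torus \cite{GK}. For some ${\cal T}$, $\tau$ is an uncomputable real number \cite{HM}. Tilings have been encoded in Hamiltonians and tensor networks before \cite{CPW}. Here we hide one in a model with strictly positive weights, where it has no effect on the pressure at real fields.

Each site carries a variable $\sigma_x\in\{0,1\}$, and each edge a vector $\alpha_e\in\{\pm1\}^k$ indexed by the colours. The spin at $x$ consists of $\sigma_x$ and the vectors on its right and upper edges. With $\lambda$ rational and $0<\lambda<1/|{\cal T}|$, set
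\begin{equation}
e^{-\phi_x}=1+\lambda(2\sigma_x-1)T_x,\qquad T_x=\sum_{t\in{\cal T}}\prod_{e\ni x}\alpha_e(t_e),\qquad \psi_x=\sigma_x,
\label{tile}
\end{equation}
where $t_e$ is the colour that the tile $t$, placed at $x$, gives to the edge $e$. Put $u=e^h+1$ and $v=\lambda(e^h-1)$. The set $\Omega=\{h:|u|<|v|\}$ is an open neighbourhood of $i\pi$.

\medskip
{\bf Theorem 4.} {\em For the model (\ref{tile}), the periodic partition function without boundary field, and the pressure of Theorem 1, are
\begin{equation}
Z_L^{\rm per}=4^{kN}\big(u^N+t_Lv^N\big),\qquad p(h)=k\ln4+\max\{\ln|u|,\ \ln|v|+\tau\}.
\label{exact}
\end{equation}

(a) For some ${\cal T}$, $N^{-1}\ln|Z_L^{\rm per}|$ converges at no point of $\Omega$, and the zeroes have no limiting distribution. No algorithm decides, given ${\cal T}$, whether it converges in $\Omega$.

(b) For some ${\cal T}$, $\gamma_c(i\pi)$ is finite and uncomputable. No algorithm decides, given ${\cal T}$, whether it is finite.

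(c) If ${\cal T}$ tiles the plane, then for free boundaries and $\delta_L=e^{-cL}$, $c>0$, the conclusion of Theorem 1(a) fails throughout $\Omega$. Thus the scale in (\ref{delta}) is sharp.}

\medskip
Summing over $\sigma_x$ gives the factor $u+vT_x$. Expand the product of these factors, so that each site is either empty or holds a tile. The sum over an edge vector vanishes unless both ends are empty, or both hold tiles with the same colour on that edge. On the torus, only the empty configuration and the complete tilings survive. This is the first formula in (\ref{exact}).

On an $\ell\times\ell$ square whose $4\ell$ outgoing edges are fixed, the same expansion gives
$$
4^{k\ell(\ell-1)}\Big[u^{\ell^2}+v^{\ell^2}\sum_{\rm tilings}\ \prod_{e\ {\rm outgoing}}\alpha_e(t_e)\Big].
$$
These sums are linear combinations of the $Z_\ell(h|\beta)$, and the $Z_{\ell+4}(h|\beta)$ are linear combinations of them. In both cases the coefficients have total size $e^{O(\ell)}$. Their maximum modulus therefore grows at the rate $p$.

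The maximum modulus of the bracket is at most $|u|^{\ell^2}+|v|^{\ell^2}n_\ell$. It is at least the modulus of each coefficient of the bracket, viewed as a multilinear polynomial in the signs. So it is at least $|u|^{\ell^2}$, and at least $|v|^{\ell^2}n_\ell\,k^{-4\ell}$. This is the second formula.

For (a), take two tiles that force a checkerboard. Then $t_L=2$ for even $L$ and $t_L=0$ for odd $L$, and the two subsequences have different limits everywhere in $\Omega$. The zeroes accumulate on the boundary of $\Omega$ for even $L$, and sit at $u=0$ for odd $L$.

Now superimpose the checkerboard on an arbitrary tile set. If that set tiles no torus, all $t_L$ vanish and the limit exists. Otherwise $t_L\ge1$ for infinitely many $L$, while $t_L=0$ for odd $L$, and the limit fails in $\Omega$. The claim follows from \cite{GK}.

For (b), formula (\ref{exact}) gives $\gamma_c(i\pi)=2[\ln(1/\lambda)-\tau]$, and we apply \cite{HM} and \cite{Berger}.

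For (c), make the same expansion in (\ref{Zb}). The square of side $\ell=L-4$ inside the shell is either empty or fully tiled. The leftmost column of $\Lambda_L$ carries no term $\phi_x$. So in the tiled case, each of the $\ell$ rows has an empty site of the shell with a tile to its right. The sum over the spin at that site vanishes when its boundary field is zero, and is therefore $O(\delta_L)$. Thus
$$
|Z_L|\le e^{O(L)}\,4^{kN}\big(|u|^{\ell^2}+\delta_L^{\,\ell}\,|v|^{\ell^2}n_\ell\big).
$$
For $\delta_L=e^{-cL}$, the growth rate of this bound is strictly below $p$ in $\Omega$. $\square$

\medskip
Since $\lambda e^\tau<1$, the pressure of all these models at real fields is that of free spins. Continuing it analytically, as a saddle-point calculation would, gives only the first entry of the maximum in (\ref{exact}). The obstruction in (b) also differs from the NP-hardness of the sign problem \cite{TW}. It concerns a single translation-invariant model, and no bound on the running time is involved.

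\medskip
{\bf Conclusions:}
Equation (\ref{sign}), a limiting distribution of Lee-Yang zeroes, and the three phases of sampling all hold for the generic lattice systems of Theorems 1 and 2.

The proposal of \cite{DK} to calibrate on small systems is valid in one direction. For the system (\ref{Zb}), let $\gamma_L=-2N^{-1}\ln|\langle e^{ih_IM}\rangle_R|$. At real fields the finite-size correction to the pressure is $O(1/L)$. So (\ref{oneside}) gives, with probability at least $1-e^{-L^{d-1}}$,
$$
\gamma_c\ge\gamma_L-C\ln(2/\delta_L)/L .
$$
A small system can thus certify that a sign problem is severe. By Theorem 4(b), no general procedure gives upper bounds that converge to $\gamma_c$.

We have not decided whether a given familiar model, such as the Ising antiferromagnet, has a limit at all complex fields with unperturbed periodic boundaries. Nor do we know whether Theorem 2 holds for almost every interaction of a fixed finite range. Continuous spins and fermion determinants are also outside our hypotheses.

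\end{document}
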